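# Consistency of projection tests for functional time series against orthogonal alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two sample tests of Horváth, Kokoszka and Reeder project the difference of the sample means onto $p$ eigenfunctions of a kernel estimator of the long-run covariance operator. They are known to be consistent if the mean difference is not orthogonal to the $p$ leading population eigenfunctions. We show that the error in the estimated eigenfunctions makes this condition unnecessary. If the long-run covariance operators are injective, every fixed alternative is detected, even with $p=1$ and only two moments. For bandwidth $h$, we obtain a sharp lower bound on the power at distance $h^{-1/2}$ from the null hypothesis. For Gaussian errors and negligible bias, the type II error against orthogonal alternatives is asymptotic to an explicit multiple of $h^{-p/2}$. The main tool is a convolution theorem for smooth functions of the kernel estimator, which requires neither a limit distribution nor a rate of convergence.

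*Abbreviated title:* Orthogonal alternatives

## 1 Introduction

Many tests for functional data begin by projecting the curves onto a few estimated eigenfunctions. Horváth, Kokoszka and Reeder (2013), cited below as HKR, compare the means $\mu$ and $\mu^*$ of two functional time series in this way. They estimate a long-run covariance operator $D$ by a kernel estimator $\hat D$, and project the difference of the sample means onto its leading eigenfunctions $\hat\varphi_1,\dots,\hat\varphi_p$. They prove consistency when $\Delta=\mu-\mu^*$ is not orthogonal to the corresponding eigenfunctions $\varphi_1,\dots,\varphi_p$ of $D$, and describe this as the condition for consistency. We ask whether it is necessary, and make two contributions: 1) we show that it is not, and determine the power against orthogonal alternatives; 2) we prove that smooth functions of $\hat D$ contain an independent Gaussian component, assuming only two moments.

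The mechanism is simple. For samples of size about $N$, the tests are based on $N^{1/2}\langle\Delta,\hat\varphi_i\rangle+O_P(1)$. An estimator with bandwidth $h$ misses $\varphi_i$ by a random amount of order at least $(h/N)^{1/2}$. The first term is therefore of order at least $h^{1/2}$ even if $\langle\Delta,\varphi_i\rangle=0$, and $h$ tends to infinity.

The loss of orthogonal alternatives is a standard objection to projection methods, see e.g. Aue, Rice and Sönmez (2018), Leucht et al. (2020) and Kirch, Ranošová and Wendler (2026). The usual remedies are to avoid projections or to let $p$ grow, as in Fremdt et al. (2014). In change point problems, a change can also contaminate the covariance estimator and turn its eigenfunctions towards the change. This yields consistency for large changes with the sample covariance (Aston and Kirch, 2012), and for all fixed changes with a kernel estimator (Horváth, Kokoszka and Rice, 2014; Torgovitski, 2015). That effect is absent here, because each sample is centered at its own mean and $\hat D$ does not depend on $\Delta$.

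The closest work on the estimator is that of Berkes, Horváth and Rice (2016). They prove that its eigenfunctions are asymptotically normal at rate $(N/h)^{1/2}$, assuming more than four moments, fast decay of dependence and control of the bias. Under such conditions, consistency against orthogonal alternatives can be deduced from their result, although we have not seen this noted. Liu and Wu (2010) and van Delft (2020) prove normality of the centered estimator under four moments. Under the assumptions of HKR, these results do not apply. Both the bias and the fluctuations can be much larger than $(h/N)^{1/2}$, and so can the remainder in a linear expansion of $\hat\varphi_i$. What is needed is a lower bound on fluctuations which survives these larger errors. Chatterjee (2019) gives a general method for bounding the order of fluctuations from below. Our Theorem 2.1 has the form of the convolution theorem of Hájek (1970), and so also gives the sharp constant.

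After listing the assumptions, we state the convolution theorem in Section 2 and apply it to the tests in Section 3. Section 4 contains an example and conclusions. Sections 5 and 6 contain the proofs.

### 1.1 Assumptions and notation

Let $H=L^2[0,1]$, and let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $H$. The operator $x\otimes y$ has kernel $x(t)y(s)$, and $x\odot y=x\otimes y+y\otimes x$. For a random element, $\|Y\|_q=(E\|Y\|^q)^{1/q}$.

We observe $X_i=\mu+\varepsilon_i$, $1\le i\le N$, and $X_j^*=\mu^*+\varepsilon_j^*$, $1\le j\le M$. The two error sequences are independent, and a star marks quantities belonging to the second. Both are $L^2$–$m$–approximable. This means that $\varepsilon_i=f(\delta_i,\delta_{i-1},\dots)$ with iid $\delta_i$, and

$$E\varepsilon_0=0,\qquad \|\varepsilon_0\|_2<\infty,\qquad \sum_{m\ge1}\nu_m<\infty,\qquad \nu_m=\|\varepsilon_0-\varepsilon_{0,m}\|_2, \tag{1.1}$$

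where $\varepsilon_{0,m}$ is obtained by replacing $\delta_{-m},\delta_{-m-1},\dots$ with independent copies. The trace norm of $E\varepsilon_r\otimes\varepsilon_0$ is then $O(\nu_{|r|})$, and we put $C=\sum_{r\in\mathbb Z}E\varepsilon_r\otimes\varepsilon_0$.

The kernel $K$ is even, continuous and supported in $[-c_0,c_0]$, with $K(0)=1$. Put $w_j=K(j/h)$ and

$$\hat C=\frac1N\sum_{i,j=1}^N w_{i-j}(X_i-\bar X)\otimes(X_j-\bar X).$$

The estimator $\hat C^*$ uses bandwidth $h^*$. Limits are taken as $N\to\infty$, with

$$h\to\infty,\quad \frac hN\to0,\quad \frac{h^*}{h}\to\gamma\in(0,\infty),\quad \hat\theta=\frac N{N+M}\to\theta\in(0,1). \tag{1.2}$$

These assumptions hold throughout the paper. Define

$$D=(1-\theta)C+\theta C^*,\qquad \hat D=(1-\hat\theta)\hat C+\hat\theta\hat C^*,$$

$$n=\frac{NM}{N+M},\qquad \rho=(h/n)^{1/2},\qquad \Gamma_N=n^{1/2}(\bar\varepsilon-\bar\varepsilon^*).$$

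HKR (Theorems 2.1 and 2.2 of the arXiv version) show that

$$\Gamma_N\xrightarrow{d}\Gamma\ \text{ in } H,\qquad \hat D\xrightarrow{P}D\ \text{ in }\mathcal S, \tag{1.3}$$

where $\Gamma$ is centered Gaussian with covariance $D$. Their additional condition $m\nu_m\to0$ follows from (1.1), because $\nu_m=\sqrt2\,\|\varepsilon_0-E[\varepsilon_0\mid\delta_0,\dots,\delta_{1-m}]\|_2$ is nonincreasing.

## 2 A convolution theorem for the long-run covariance estimator

Let $\kappa=\int K^2$. Let $G$ be a centered Gaussian element of $\mathcal S$, independent of $\Gamma$, with

$$E\langle G,A\rangle^2=2\kappa\left\{(1-\theta)^3\operatorname{tr}(CACA)+\gamma\theta^3\operatorname{tr}(C^*AC^*A)\right\},\qquad A\in\mathcal S. \tag{2.1}$$

Equivalently,

$$\begin{aligned}E\langle Gx,y\rangle\langle Gx',y'\rangle={}&\kappa(1-\theta)^3\{\langle Cx,x'\rangle\langle Cy,y'\rangle+\langle Cx,y'\rangle\langle Cy,x'\rangle\}\\&+\kappa\gamma\theta^3\{\langle C^*x,x'\rangle\langle C^*y,y'\rangle+\langle C^*x,y'\rangle\langle C^*y,x'\rangle\}.\end{aligned} \tag{2.2}$$

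**Theorem 2.1.** *Let $F$ be a measurable map from $\mathcal S$ to a separable Hilbert space $\mathcal G$, continuously differentiable near $D$. Let $L_N:\mathcal G\times H\to\mathbb R^d$ be a bounded sequence of linear maps such that $L_N(F'(D)G,\Gamma)\xrightarrow{d}Z$, and put*

$$W_N=L_N\big(\rho^{-1}F(\hat D),\Gamma_N\big).$$

*Then there are random vectors $R_N$ such that*

$$Ee^{\mathrm iu\cdot W_N}-Ee^{\mathrm iu\cdot R_N}\,Ee^{\mathrm iu\cdot Z}\to0\qquad\text{for all }u\in\mathbb R^d. \tag{2.3}$$

*Consequently, for every compact convex set $\mathcal B=-\mathcal B$ in $\mathbb R^d$,*

$$\limsup_{N\to\infty}\ \sup_{y\in\mathbb R^d}P(W_N\in y+\mathcal B)\le P(Z\in\mathcal B). \tag{2.4}$$

The vectors $W_N$ need not be tight under any centering. The theorem says that heavy tails, bias and the nonlinearity of $F$ cannot make $W_N$ more concentrated than the formal delta method predicts.

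The bound is attained under the following condition:

$$\text{(1.1) holds for both samples with }\|\cdot\|_4\text{ in place of }\|\cdot\|_2,\quad\text{and}\quad\|E\hat D-D\|=o(\rho). \tag{2.5}$$

**Theorem 2.2.** *If (2.5) holds, then $(\rho^{-1}(\hat D-D),\Gamma_N)\xrightarrow{d}(G,\Gamma)$ in $\mathcal S\times H$.*

Theorem 2.2 is a variant of the central limit theorems cited in Section 1, and we claim no novelty for it. We include a short proof because we need the joint convergence.

The bias is easy to control for flat top kernels. Suppose that

$$K\text{ is Lipschitz},\quad K=1\text{ near }0,\quad \sum_{m\ge sh}(\nu_m+\nu_m^*)=o(\rho)\ \text{ for every }s>0. \tag{2.6}$$

Since $E\hat C=\sum_r w_rE\varepsilon_r\otimes\varepsilon_0+O(h/N)$, condition (2.6) implies $\|E\hat D-D\|=o(\rho)$. For the kernel and the bandwidth $N^{1/3}$ used by HKR, (2.6) holds whenever $\sum m(\nu_m+\nu_m^*)<\infty$.

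## 3 Power of the projection tests

Let $(\lambda_i,\varphi_i)$ and $(\hat\lambda_i,\hat\varphi_i)$ be the eigenelements of $D$ and $\hat D$, with the eigenvalues in decreasing order. As in HKR, we fix $p$ and assume from now on that

$$\lambda_1>\dots>\lambda_p>\lambda_{p+1}. \tag{3.1}$$

With $\hat a_i=\langle\bar X-\bar X^*,\hat\varphi_i\rangle$, the statistics are

$$U^{(1)}=n\sum_{i=1}^p\hat a_i^2,\qquad U^{(2)}=n\sum_{i=1}^p\frac{\hat a_i^2}{\hat\lambda_i}.$$

Let $N_1,N_2,\dots$ be independent standard normal variables. The first test rejects above the upper $\alpha$-quantile of $\sum_{i\le p}\hat\lambda_iN_i^2$, computed with the $\hat\lambda_i$ held fixed. The second rejects above the upper $\alpha$-quantile $x_\alpha$ of $\chi^2(p)$. We write $U$ for either statistic and $\beta_N(\Delta)$ for the power of its test. In terms of the vector $n^{1/2}(\hat a_1,\dots,\hat a_p)$, the acceptance region is an ellipsoid whose axes converge in probability. We denote the limiting ellipsoid by $\mathcal B_\alpha$.

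Our main result uses the condition

$$C\varphi_i\ne0\ \text{ and }\ C^*\varphi_i\ne0\quad\text{for some }i\le p. \tag{3.2}$$

It holds automatically if $C$ and $C^*$ have the same null space, for example if they are equal or both injective.

**Theorem 3.1.** *If (3.2) holds, then $\beta_N(\Delta)\to1$ for every $\Delta$ with $D\Delta\ne0$. More generally, if the mean difference $\Delta_N$ satisfies $h\|\Delta_N\|^2\to\infty$ and $\liminf\|D\Delta_N\|/\|\Delta_N\|>0$, then*

$$\lim_{s\downarrow0}\limsup_{N\to\infty}P\big(U\le s\,h\|\Delta_N\|^2\big)=0,$$

*and so $\beta_N(\Delta_N)\to1$.*

Condition (3.2) cannot simply be dropped. Suppose that $p=1$, all $\varepsilon_i$ are multiples of $\varphi_1$, and all $\varepsilon_j^*$ are multiples of $\varphi_2$. Then $\hat\varphi_1=\pm\varphi_1$ with probability tending to one, and $\Delta=\varphi_2$ is not detected.

For flat top kernels, the condition $D\Delta\ne0$ is also necessary.

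**Theorem 3.2.** *If (2.6) holds and $D\Delta=0$, then $\beta_N(\Delta)\to\alpha$.*

Thus, under (2.6) and (3.2), the limiting power against a fixed alternative is $\alpha$ on the null space of $D$ and one everywhere else, whatever the value of $p$.

We turn to local alternatives. Let $S_i$ be the operator equal to $(\lambda_i-D)^{-1}$ on the orthogonal complement of $\varphi_i$, with $S_i\varphi_i=0$. For $v\in H$, define

$$Y(v)=\big(\langle\Gamma,\varphi_i\rangle+\langle G\varphi_i,S_iv\rangle\big)_{i\le p},\qquad \beta(v)=P(Y(v)\notin\mathcal B_\alpha).$$

Let $H_p^\perp$ be the orthogonal complement of $\varphi_1,\dots,\varphi_p$.

**Theorem 3.3.** *For every $r>0$,*

$$\liminf_{N\to\infty}\ \inf_{\|v\|\le r}\big\{\beta_N(h^{-1/2}v)-\beta(v)\big\}\ge0 .$$

*If (2.5) holds, then $\beta_N(h^{-1/2}v)\to\beta(v)$ uniformly on bounded subsets of $H_p^\perp$.*

Processes satisfying (2.5) are therefore least favorable for detecting orthogonal alternatives. For such processes, the power against orthogonal differences of size $o(h^{-1/2})$ tends to $\beta(0)=\alpha$. Hence the rate in Theorem 3.1 cannot be improved.

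If $C=C^*$ and $v\in H_p^\perp$, then by (2.2) the coordinates of $Y(v)$ are independent. For $U^{(2)}$ we obtain

$$\beta(v)=P\Big(\sum_{i=1}^p\{1+\tau_i(v)\}N_i^2>x_\alpha\Big),\qquad \tau_i(v)=\kappa\{(1-\theta)^3+\gamma\theta^3\}\sum_{k>p}\frac{\lambda_k\langle v,\varphi_k\rangle^2}{(\lambda_i-\lambda_k)^2}. \tag{3.3}$$

An orthogonal alternative thus inflates the variances in the limit and produces no noncentrality.

The last result gives the speed at which the power approaches one.

**Theorem 3.4.** *Suppose that both error sequences are Gaussian, (2.5) holds, and $h=O(N^{1-s})$ for some $s>0$. Let $\Delta\in H_p^\perp$, and assume that the covariance matrix $\Sigma_\Delta$ of $(\lambda_i^{-1/2}\langle G\varphi_i,S_i\Delta\rangle)_{i\le p}$ is nonsingular. Then the test based on $U^{(2)}$ satisfies*

$$1-\beta_N(\Delta)\sim\frac{v_p}{(\det\Sigma_\Delta)^{1/2}}\Big(\frac{x_\alpha}{2\pi h}\Big)^{p/2},$$

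*where $v_p$ is the volume of the unit ball in $\mathbb R^p$.*

If $C=C^*$, then $\Sigma_\Delta=\operatorname{diag}(\tau_1(\Delta),\dots,\tau_p(\Delta))$, which is nonsingular exactly when $D\Delta\ne0$.

## 4 An example and conclusions

### 4.1 Brownian bridge errors

Let all errors be iid Brownian bridges, so that $\lambda_k=(k\pi)^{-2}$ and $\varphi_k(t)=\sqrt2\sin(k\pi t)$. Take $N=M$, $h=h^*=N^{1/3}$ and the kernel $K(t)=\min\{1,(1.1-|t|)_+\}$ used by HKR, for which $\kappa=13/15$. Conditions (2.5), (2.6), (3.1) and (3.2) hold.

Let $p=1$, $\alpha=0.05$ and $\Delta=a\varphi_2$. Then $\tau_1(\Delta)=13\pi^2a^2/135$. Formula (3.3) gives the following limiting powers when $ha^2$ is held fixed.

| $ha^2$ | 0 | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Limiting power (%) | 5 | 16 | 55 | 84 | 95 |

For fixed $a\ne0$, the type II error is asymptotic to $c|a|^{-1}N^{-1/6}$, with $c\approx1.60$.

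### 4.2 Conclusions

For iid curves, the tests can use either sample covariance operators or kernel estimators. The two versions have the same null limit but differ in consistency. With sample covariances and four moments, $n^{1/2}(\hat a_1,\dots,\hat a_p)$ has a centered normal limit for every $\Delta\in H_p^\perp$, so the power stays bounded away from one. The less accurate estimator gives the consistent test.

Theorem 3.1 allows any $h\to\infty$ with $h=o(N)$. A test with a $\chi^2(1)$ critical value can therefore detect every fixed direction outside the null space of $D$ at a rate arbitrarily close to $N^{-1/2}$. With customary bandwidths, however, Theorem 3.4 shows that the power grows slowly. A fully functional test remains preferable when an orthogonal difference is expected.

## 5 Proofs of the results of Section 2

We combine the replacement of a single innovation, as in Wu (2005), with martingale approximation, which goes back to Gordin (1969). These lead to a differential equation for a characteristic function, in the manner of Tikhomirov (1980). The point is that only the increments of $F(\hat D)$ are linearized, and these can be controlled with two moments.

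We introduce notation for the first sample; the second is treated in the same way. The letter $c$ denotes constants independent of $N$. Let $\mathcal F_k=\sigma(\delta_j,\ j\le k)$ and $P_k=E[\,\cdot\mid\mathcal F_k]-E[\,\cdot\mid\mathcal F_{k-1}]$. Let $Y^{(k)}$ be the result of replacing $\delta_k$ in $Y$ by an independent copy $\delta_k'$, and put $\nabla_kY=Y-Y^{(k)}$. For integrable functions of $\{\delta_j\}$, we have $P_kY=E[\nabla_kY\mid\mathcal F_k]$. The numbers $\vartheta_r=\|\nabla_0\varepsilon_r\|_2$ are summable, since $\vartheta_r\le2\nu_r$ for $r\ge1$.

If $y_j=g(\delta_j,\delta_{j-1},\dots)$ is centered and square integrable, then $y_j=\sum_{r\ge0}P_{j-r}y_j$. By orthogonality,

$$\Big\|\sum_ja_jy_j\Big\|_2\le|a|\sum_{r\ge0}\|P_0y_r\|_2,\qquad |a|^2=\sum_ja_j^2. \tag{5.1}$$

Put $y_j^{[\ell]}=E[y_j\mid\delta_{j-\ell},\dots,\delta_j]$. This conditional expectation commutes with $P_0$, so

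$$\Big\|\sum_ja_j\varepsilon_j\Big\|_2\le c|a|,\qquad\Big\|\sum_ja_j(\varepsilon_j-\varepsilon_j^{[\ell]})\Big\|_2\le\Theta_\ell|a|, \tag{5.2}$$

where $\Theta_\ell=\sum_{r\ge0}\min(\vartheta_r,\nu_\ell)\to0$ as $\ell\to\infty$. Define

$$\xi_k=\sum_{j\ge k}\nabla_k\varepsilon_j,\qquad\eta_k=E[\xi_k\mid\mathcal F_k]=\sum_{j\ge k}P_k\varepsilon_j .$$

By stationarity and orthogonality, $E\eta_k\otimes\eta_k=\sum_{r,s\ge0}E(P_0\varepsilon_r\otimes P_0\varepsilon_s)=C$.

In this section $\ell=\lceil h^{1/2}\rceil$, and

$$\tilde\xi_k=E[\xi_k\mid\delta_k',\delta_{k-\ell},\dots,\delta_{k+\ell}],\qquad\tilde\eta_k=E[\tilde\xi_k\mid\mathcal F_k],$$

$$V_k^\pm=h^{-1/2}\sum_{j>2\ell}w_j\varepsilon_{k\pm j}^{[\ell]},\qquad V_k=V_k^-+V_k^+.$$

Then $\|\tilde\eta_k-\eta_k\|_2\le\|\tilde\xi_k-\xi_k\|_2\to0$. The elements $\tilde\xi_k$, $V_k^-$ and $V_k^+$ are centered, bounded in $L^2$ and independent. Let $I=\{k:2c_0h<k\le N-2c_0h\}$, and let $\Pi_m$ be the radial projection of $H$ onto the ball of radius $m$.

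**Lemma 5.1.** *(a) Uniformly in $k\in I$,*

$$\|Nh^{-1/2}\nabla_k\hat C-\tilde\xi_k\odot V_k\|_1\to0,\qquad\|N\nabla_k\bar\varepsilon-\tilde\xi_k\|_2\to0 .$$

*(b) $EV_k^-\otimes V_k^-\to\kappa C/2$ in trace norm, and $\lim_{m}\limsup_N\|V_k^--\Pi_mV_k^-\|_2=0$.*

*Proof.* (a) The second relation follows from $\sum\vartheta_r<\infty$. For the first, write $N\hat C=\sum_{i,j=1}^Nb_{ij}\varepsilon_i\otimes\varepsilon_j$, where $(b_{ij})$ is the matrix $(w_{i-j})$ with its rows and columns centered. It is symmetric, and $|b_{ij}-w_{i-j}|\le ch/N$. With $B_i=h^{-1/2}\sum_jb_{ij}\varepsilon_j$, we have the identity

$$Nh^{-1/2}\nabla_k\hat C=\sum_{i=\max(k,1)}^N\nabla_k\varepsilon_i\odot\tfrac12\big(B_i+B_i^{(k)}\big). \tag{5.3}$$

By (5.2), $\|B_i\|_2\le c$. For fixed $r$, uniform continuity of $K$ gives $h^{-1}\sum_j(w_{j-r}-w_j)^2\to0$. Since $h/N$, $\ell/h$ and $\Theta_\ell$ also tend to zero, (5.2) yields $\|B_{k+r}-V_k\|_2\to0$ uniformly in $k\in I$. The same holds for $B_{k+r}^{(k)}$, because $V_k$ does not involve $\delta_k$.

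By the Cauchy–Schwarz inequality, the term $i=k+r$ of (5.3) has $L^1$ norm at most $c\vartheta_r$. Dominated convergence in $r$ shows that (5.3) differs from $\xi_k\odot V_k$ by $o(1)$ in $L^1$. Replacing $\xi_k$ by $\tilde\xi_k$ costs another $o(1)$.

(b) By (5.2), we may replace $V_k^-$ by $V=h^{-1/2}\sum_{j\ge1}w_j\varepsilon_{-j}$. The coefficient of $E\varepsilon_r\otimes\varepsilon_0$ in $EV\otimes V$ is $h^{-1}\sum_{j\ge1}w_jw_{j+|r|}$. It is bounded and tends to $\kappa/2$, which proves the first claim.

For the second, replace $\varepsilon_j$ in $V$ first by $\varepsilon_j^{[r]}$ and then by $\Pi_s\varepsilon_j^{[r]}-E\Pi_s\varepsilon_j^{[r]}$. By (5.1) and (5.2), the $L^2$ error is small uniformly in $N$ if $r$ and then $s$ are large. The new sum has bounded, centered, $r$-dependent terms, so its fourth moments are bounded. Hence $\|V\|^2$ is uniformly integrable. $\square$

**Proof of Theorem 2.1.** We first approximate the increments of $W_N$. We then construct a martingale $Z_N$ which carries the Gaussian component, and show that $R_N=W_N-Z_N$ satisfies (2.3).

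*Step 1: the increments.* Multiply $F$ by a smooth cutoff which equals one near $D$ and vanishes outside a small ball. By (1.3), this changes $W_N$ with probability tending to zero. We may thus assume that $F'$ exists everywhere and is bounded.

Write the $l$th coordinate of $L_N(F'(D)B,x)$ as $\langle A_l,B\rangle+\langle a_l,x\rangle$. Here $A_l\in\mathcal S$ and $a_l\in H$ depend on $N$ and are bounded. Define

$$\Psi(y,x)=\Big(\big\langle y,\ (1-\hat\theta)^{1/2}a_l+2(1-\hat\theta)^{3/2}A_lx\big\rangle\Big)_{l\le d},\qquad\omega_k=\Psi(\tilde\xi_k,V_k).$$

By independence, $\tilde\xi_k\odot V_k$ and $\omega_k$ are bounded in $L^2$. The mean value theorem gives

$$\|\nabla_kF(\hat D)-F'(D)\nabla_k\hat D\|\le e_k\|\nabla_k\hat D\|,$$

where $e_k$ is the supremum of $\|F'-F'(D)\|$ on the segment joining $\hat D$ and $\hat D^{(k)}$. The two endpoints have the same distribution and $e_k$ is bounded, so $\max_k\|e_k\|_2\to0$ by (1.3). Lemma 5.1(a) and the identity $n=(1-\hat\theta)N$ now give

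$$\max_{k\in I}\|N^{1/2}\nabla_kW_N-\omega_k\|_1\to0. \tag{5.4}$$

*Step 2: the martingale.* Since $V_k^+$ is centered and independent of $(\mathcal F_k,\tilde\xi_k)$,

$$\sigma_k^\circ:=E[\omega_k\mid\mathcal F_k]=\Psi(\tilde\eta_k,V_k^-).$$

Let $\Sigma_1$ be the covariance matrix of $\sigma_k^\circ$. For $u\in\mathbb R^d$, put $a=\sum u_la_l$ and $A=\sum u_lA_l$. By independence and Lemma 5.1(b),

$$u^\top\Sigma_1u=(1-\theta)\langle Ca,a\rangle+2\kappa(1-\theta)^3\operatorname{tr}(CACA)+o(1).$$

For the second sample, the coefficients in $\Psi$ are $-\hat\theta^{1/2}$ and $2(h^*/h)^{1/2}\hat\theta^{3/2}$, and we obtain a matrix $\Sigma_2$. By (2.1), $\Sigma_1+\Sigma_2$ converges to the covariance matrix $\Sigma$ of the Gaussian vector $Z$.

Fix $m$, let $N$ be so large that $\ell\ge m$, and define

$$\eta_{k,m}=P_k\Pi_m\big(\eta_k^{[m]}\big),\qquad\sigma_k=\Psi(\eta_{k,m},\Pi_mV_k^-).$$

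The vector $\sigma_k$ is $\mathcal F_k$-measurable and bounded by a constant $c_m$. It has mean zero given all innovations other than $\delta_k$. Also, $\|\eta_{k,m}-\eta_k\|_2\to0$ as $m\to\infty$, and $(\eta_{k,m},\tilde\eta_k)$ is independent of $V_k^-$. Lemma 5.1(b) therefore yields

$$\lim_{m\to\infty}\limsup_{N\to\infty}\|\sigma_k-\sigma_k^\circ\|_2=0. \tag{5.5}$$

Put

$$Z_N=N^{-1/2}\sum_{k\in I}\sigma_k+M^{-1/2}\sum_{k\in I^*}\sigma_k^*,\qquad R_N=W_N-Z_N .$$

*Step 3: a law of large numbers.* Let $\zeta_k=N^{1/2}\nabla_kZ_N=\sum_{j\in I,\,j\ge k}\nabla_k\sigma_j$. The terms with $j>k+m$ are martingale differences with respect to $\mathcal F_j\vee\sigma(\delta_k')$, and only $O(h)$ of them are nonzero. Each has $L^2$ norm at most $c_m\|\nabla_kV_j^-\|_2$, and $\|\nabla_kV_j^-\|_2\le ch^{-1/2}\sum_r\vartheta_r$. Hence $\zeta_k$ is bounded in $L^2$ for fixed $m$.

We have $E\sigma_k(\sigma_j^{(k)})^\top=0$ for all $j$, and $E\sigma_k\sigma_j^\top=0$ for $j\ne k$. Thus, for $k\in I$,

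$$E\sigma_k\zeta_k^\top=E\sigma_k\sigma_k^\top,\qquad E\sigma_k\omega_k^\top=E\sigma_k(\sigma_k^\circ)^\top .$$

The products $\sigma_k\zeta_k^\top$ and $\sigma_k\omega_k^\top$ are bounded in $L^2$, and involve only innovations within distance $ch$ of $k$. Their averages therefore have variance $O(h/N)$. Since $|I|/N\to1$, (5.5) gives

$$\lim_{m\to\infty}\limsup_{N\to\infty}\Big\{\Big\|\frac1N\sum_{k\in I}\sigma_k\omega_k^\top-\Sigma_1\Big\|_2+\Big\|\frac1N\sum_{k\in I}\sigma_k\zeta_k^\top-\Sigma_1\Big\|_2\Big\}=0. \tag{5.6}$$

*Step 4: the differential equation.* For $0\le t\le1$, let $J=u\cdot(W_N-(1-t)Z_N)$ and $\phi(t)=Ee^{\mathrm iJ}$. Then $\phi'(t)=\mathrm iE[(u\cdot Z_N)e^{\mathrm iJ}]$. Since $J^{(k)}$ does not involve $\delta_k$, we have $E[\sigma_ke^{\mathrm iJ^{(k)}}]=0$, and so

$$E[\sigma_ke^{\mathrm iJ}]=E\big[\sigma_ke^{\mathrm iJ}(1-e^{-\mathrm i\nabla_kJ})\big].$$

Apply the inequality $|1-e^{-\mathrm i(x+y)}-\mathrm ix|\le|y|+x^2/2$ with $x=N^{-1/2}u\cdot(\omega_k-(1-t)\zeta_k)$ and $x+y=\nabla_kJ$. For fixed $m$, we have $Ex^2=O(N^{-1})$, and $E|y|=o(N^{-1/2})$ by (5.4), uniformly in $k\in I$ and $t$. As $\sigma_k$ is bounded,

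$$N^{-1/2}\sum_{k\in I}E[(u\cdot\sigma_k)e^{\mathrm iJ}]=\mathrm iE\Big[e^{\mathrm iJ}\,u^\top\frac1N\sum_{k\in I}\sigma_k\big(\omega_k-(1-t)\zeta_k\big)^\top u\Big]+o(1).$$

Using (5.6) and adding the contribution of the second sample, we obtain

$$\sup_{0\le t\le1}\big|\phi'(t)+t\,u^\top\Sigma u\,\phi(t)\big|\le(1+|u|^3)\,r_{m,N},\qquad\lim_{m}\limsup_Nr_{m,N}=0,$$

with $r_{m,N}$ independent of $u$. Integration gives

$$\big|Ee^{\mathrm iu\cdot W_N}-e^{-u^\top\Sigma u/2}Ee^{\mathrm iu\cdot R_N}\big|\le(1+|u|^3)\,r_{m,N}. \tag{5.7}$$

Letting $m=m(N)\to\infty$ sufficiently slowly proves (2.3).

*Step 5: the concentration bound.* Take $Z$ independent of $R_N$. Let $\mathcal B^s$ be the closed $s$-neighborhood of $\mathcal B$, and choose a smooth $g$ with $1_{\mathcal B}\le g\le1_{\mathcal B^s}$. By Fourier inversion, (2.3) and dominated convergence,

$$\sup_y|Eg(W_N-y)-Eg(R_N+Z-y)|\to0 .$$

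The inequality of Anderson (1955) states that translating a symmetric convex set cannot increase its centered Gaussian measure. Conditioning on $R_N$ thus gives $Eg(R_N+Z-y)\le P(Z\in\mathcal B^s)$. Letting $s\downarrow0$ proves (2.4). $\square$

**Proof of Theorem 2.2.** Under (2.5), Burkholder's inequality gives the $L^4$ analogue of (5.2). The proof of Lemma 5.1(a) then gives convergence in $L^2$ in both relations. For every $k\le N$, (5.3) also gives

$$\|Nh^{-1/2}\nabla_k\hat C\|_2+\|N\nabla_k\bar\varepsilon\|_2\le c\sum_{i=\max(k,1)}^N\|\nabla_0\varepsilon_{i-k}\|_4 .$$

The squares of these bounds sum to $o(N)$ over $k\le0$, and to $O(h)$ over the remaining $k\notin I$. Applying the orthogonal expansion $Y-EY=\sum_kE[\nabla_kY\mid\mathcal F_k]$, we obtain, with errors $o(1)$ in $L^2$,

$$(N/h)^{1/2}(\hat C-E\hat C)=N^{-1/2}\sum_{k\in I}\tilde\eta_k\odot V_k^-+o(1),\qquad N^{1/2}\bar\varepsilon=N^{-1/2}\sum_{k\in I}\tilde\eta_k+o(1). \tag{5.8}$$

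Take $F(B)=B-D$ and any fixed $L_N=L$ in the preceding proof. By (5.5), (5.8) and the bias condition, $\lim_m\limsup_NE\min(1,|R_N|)=0$. So (5.7) gives convergence of the finite dimensional distributions.

By independence and Lemma 5.1(b), $E\|\tilde\eta_k\odot V_k^-\|^2\to\kappa\{(\operatorname{tr}C)^2+\|C\|^2\}$. With (5.8) and (2.2), this gives $E\|\rho^{-1}(\hat D-D)\|^2\to E\|G\|^2$. Fatou's lemma then shows that the tails of $\rho^{-1}(\hat D-D)$ in an orthonormal basis of $\mathcal S$ are uniformly small in $L^2$. This sequence is therefore tight, and $\Gamma_N$ is tight by (1.3). $\square$

## 6 Proofs of the results of Section 3

We use the following fact from perturbation theory, see Kato (1976). Under (3.1), for $B$ near $D$ and $i\le p$, the $i$th largest eigenvalue $\lambda_i(B)$ is simple and positive. It depends smoothly on $B$, as does the unit eigenfunction $\varphi_i(B)$ with $\langle\varphi_i(B),\varphi_i\rangle>0$, and

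$$\varphi_i'(D)B=S_iB\varphi_i. \tag{6.1}$$

Signs do not affect the statistics, so we take $\hat\varphi_i=\varphi_i(\hat D)$. By (1.3), for any mean difference $\Delta_N$,

$$n^{1/2}\hat a_i=n^{1/2}\langle\Delta_N,\hat\varphi_i\rangle+\langle\Gamma_N,\varphi_i\rangle+o_P(1). \tag{6.2}$$

**Proof of Theorem 3.1.** It suffices to consider subsequences along which $v_N=\Delta_N/\|\Delta_N\|$ converges weakly to some $v$. Since $D$ is compact, $Dv\ne0$. Take $i$ from (3.2). With probability tending to one, $U\ge cn\hat a_i^2$ for some $c>0$. By (6.2),

$$\frac{n^{1/2}\hat a_i}{h^{1/2}\|\Delta_N\|}=W_N+o_P(1),\qquad W_N=\rho^{-1}\langle v_N,\hat\varphi_i\rangle .$$

If $\langle v,\varphi_i\rangle\ne0$, then $|W_N|\to\infty$ in probability, and the claim follows.

Otherwise $(\lambda_i-D)DS_iv=Dv\ne0$, so at least one of $\langle CS_iv,S_iv\rangle$ and $\langle C^*S_iv,S_iv\rangle$ is positive. By (2.2) and (3.2), $Z=\langle G\varphi_i,S_iv\rangle$ has positive variance. Since $\langle v_N,S_iG\varphi_i\rangle\to Z$ almost surely, Theorem 2.1 applies with $F=\varphi_i(\cdot)$. It gives $\limsup_NP(|W_N|\le s)\le P(|Z|\le s)$, which tends to zero as $s\downarrow0$. $\square$

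**Proof of Theorem 3.2.** Since $C$ and $C^*$ are nonnegative, $C\Delta=C^*\Delta=0$. We have $\hat\lambda_i\langle\Delta,\hat\varphi_i\rangle=\langle\hat D\Delta,\hat\varphi_i\rangle$. By (6.2), it is enough to show that $N\hat C\Delta=o_P(N^{1/2})$, the second sample being treated in the same way.

Put $y_j=\langle\varepsilon_j,\Delta\rangle$ and $g_j=\sum_{r\ge1}E[y_{j+r}\mid\mathcal F_j]$. The series converges in $L^2$, because its terms have norms at most $c\nu_r$. Moreover,

$$\|g_0-g_0^{[\ell]}\|_2\le\sum_{r\ge1}\|y_r-y_r^{[r+\ell]}\|_2\le c\sum_{r>\ell}\nu_r. \tag{6.3}$$

The variable $y_j+g_j-g_{j-1}=\langle\eta_j,\Delta\rangle$ has second moment $\langle C\Delta,\Delta\rangle=0$. Hence $y_j=g_{j-1}-g_j$, and $\bar y=O_P(1/N)$.

With $s_j=\sum_{i=1}^Nw_{i-j}$,

$$N\hat C\Delta=\sum_{i,j}w_{i-j}\varepsilon_iy_j-\bar\varepsilon\sum_js_jy_j-\bar y\sum_is_i(\varepsilon_i-\bar\varepsilon).$$

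Both $\max_j|s_j|$ and $\sum_j|s_{j+1}-s_j|$ are $O(h)$. By summation by parts and (5.2), the last two terms are $O_P(hN^{-1/2})=o_P(N^{1/2})$. Summation by parts turns the first term into

$$\sum_{i=1}^N\sum_{j=1}^{N-1}d_{i-j}\varepsilon_ig_j+O_P(h^{1/2}),\qquad d_r=w_{r-1}-w_r .$$

By (2.6), $\sum d_r^2\le c/h$. Also $d_r=0$ for $|r|\le2\ell$, where now $\ell=\lfloor sh\rfloor$ with a small fixed $s>0$. Since $\nu_r$ is nonincreasing, $\Theta_\ell\le c\sum_{r\ge\ell/2}\nu_r=o(\rho)$. By (5.2) and (6.3), replacing $g_j$ by $g_j^{[\ell]}$ and then $\varepsilon_i$ by $\varepsilon_i^{[\ell]}$ changes the double sum by $Nh^{-1/2}o(\rho)=o(N^{1/2})$ in $L^1$. It remains to bound

$$\sum_i\varepsilon_i^{[\ell]}u_i+\sum_jg_j^{[\ell]}u_j',\qquad u_i=\sum_{j<i}d_{i-j}g_j^{[\ell]},\quad u_j'=\sum_{i<j}d_{i-j}\varepsilon_i^{[\ell]}. \tag{6.4}$$

Let $\Xi=\sum_{r=0}^\ell\|P_0g_r\|_2$. Since $\sum_r\|P_0g_r\|_2^2=Eg_0^2<\infty$, we have $\Xi=o(h^{1/2})$. By (5.1), $\|u_i\|_2\le c\,\Xi h^{-1/2}$ and $\|u_j'\|_2\le ch^{-1/2}$.

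Expand $\varepsilon_i^{[\ell]}=\sum_{r=0}^\ell P_{i-r}\varepsilon_i^{[\ell]}$. As $u_i$ is $\mathcal F_{i-2\ell}$-measurable, for each $r$ the products $(P_{i-r}\varepsilon_i^{[\ell]})u_i$ are martingale differences with independent factors. The first sum in (6.4) thus has $L^2$ norm at most $cN^{1/2}\max_i\|u_i\|_2$. In the same way, the second has norm at most $N^{1/2}\,\Xi\max_j\|u_j'\|_2$. Both bounds are $o(N^{1/2})$. $\square$

**Proof of Theorem 3.3.** By weak compactness of balls, it suffices to consider $\Delta_N=h^{-1/2}v_N$ with $v_N$ converging weakly to $v$. Then $Y(v_N)\to Y(v)$ almost surely. Since $Y(v)$ has a density, $\beta(v_N)\to\beta(v)$. By (6.2), $n^{1/2}(\hat a_i)_{i\le p}=W_N+o_P(1)$, where

$$W_N=\big(\rho^{-1}\langle v_N,\varphi_i(\hat D)\rangle+\langle\Gamma_N,\varphi_i\rangle\big)_{i\le p}.$$

For each $s>0$, outside an event of vanishing probability, acceptance implies $W_N\in(1+s)\mathcal B_\alpha$. Theorem 2.1 and (6.1) give

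$$\limsup_{N\to\infty}\{1-\beta_N(\Delta_N)\}\le P\big(Y(v)\in(1+s)\mathcal B_\alpha\big).$$

Letting $s\downarrow0$ proves the first claim.

If $v_N\in H_p^\perp$, we may replace $\varphi_i(\hat D)$ in $W_N$ by $\varphi_i(\hat D)-\varphi_i$. Under (2.5), Theorem 2.2 and the delta method give $\rho^{-1}(\hat\varphi_i-\varphi_i)\xrightarrow{d}S_iG\varphi_i$ in $H$, jointly in $i$ and with $\Gamma_N$. The functionals $\langle v_N-v,\cdot\rangle$ tend to zero uniformly on compact sets. Hence $W_N\xrightarrow{d}Y(v)$, which proves the second claim. $\square$

**Proof of Theorem 3.4.** We condition on all but $p$ Gaussian coordinates, chosen so that the normalized projections are almost affine in them.

Write $\Sigma=\Sigma_\Delta$, and write $Y_N=O_*(a_N)$ if $\|Y_N\|_q=O(a_N)$ for every $q$. Hilbert space valued Gaussian polynomials of degree at most two satisfy $\|Y\|_q\le c_q\|Y\|_2$, see de la Peña and Giné (1999, Chapter 3). By the Paley–Zygmund inequality, $O_P$ implies $O_*$ for such polynomials. Hence $\hat D-D=O_*(\rho)$ and $\Gamma_N=O_*(1)$. Call an event negligible if its probability is $O(\rho^q)$ for every $q$. As $h=O(N^{1-s})$, such a probability is $o(h^{-p/2})$.

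*Step 1: the coordinates.* Let $\mathbf x\in H^{N+M}$ be the vector of all errors. Its covariance operator $\mathbf R$ has bounded operator norm, and $\Gamma_N$ is the image of $\mathbf x$ under a linear map of bounded norm. We have $\hat D=Q(\mathbf x,\mathbf x)$, where $Q(\mathbf y,\mathbf y')=\frac12\sum m_{ij}\,y_i\odot y_j'$ and the symmetric matrix $\mathbf m=(m_{ij})$ has operator norm $O(\rho^2)$. For nonrandom $\mathbf y$ and $\mathbf y'$,

$$\|Q(\mathbf y,\mathbf y')\|\le c\rho^2\|\mathbf y\|\|\mathbf y'\|,\qquad\|Q(\mathbf x,\mathbf y)\|_q\le c_q\rho^2\|\mathbf y\|. \tag{6.5}$$

The first bound is the Cauchy–Schwarz inequality. The second follows from $E\|\sum x_i\otimes f_i\|^2=\sum_{i,j}E\langle x_i,x_j\rangle\langle f_i,f_j\rangle\le c\sum\|f_i\|^2$.

Write $\mathbf x=(\mathbf x_1+\mathbf x_2)/\sqrt2$, with $\mathbf x_1,\mathbf x_2$ independent and distributed as $\mathbf x$. Then $2Q(\mathbf x_1,\mathbf x_2)=\hat D-\hat D'$, where $\hat D'$ is computed from the independent copy $(\mathbf x_1-\mathbf x_2)/\sqrt2$. In particular, $Q(\mathbf x_1,\mathbf x_2)=O_*(\rho)$. Put

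$$A_i=\tfrac12\lambda_i^{-1/2}\varphi_i\odot S_i\Delta,\qquad\zeta=\sqrt2\rho^{-1}\big(\langle A_i,Q(\mathbf x_1,\mathbf x_2)\rangle\big)_{i\le p}.$$

Given $\mathbf x_1$, the vector $\zeta$ is $N(0,\hat\Sigma)$ for a random matrix $\hat\Sigma$. The mean $E\hat\Sigma$ is the covariance matrix of $(\rho^{-1}\langle A_i,\hat D\rangle)_{i\le p}$. It tends to $\Sigma$ by Theorem 2.2 and the moment bounds.

With $T_i=\mathbf R^{1/2}(\mathbf m\otimes A_i)\mathbf R^{1/2}$, the entry $\hat\Sigma_{ij}$ is the quadratic form of $2\rho^{-2}T_iT_j$ in standard normal variables. The operator norm of $T_i$ is $O(\rho^2)$. Its Hilbert–Schmidt norm is $O(\rho)$, because $E\hat\Sigma_{ii}$ is bounded. Thus $\operatorname{Var}\hat\Sigma_{ij}=O(\rho^2)$, and $\hat\Sigma-E\hat\Sigma=O_*(\rho)$. Outside a negligible event determined by $\mathbf x_1$, we therefore have $\Sigma/2\le\hat\Sigma\le2\Sigma$. We work where these inequalities hold.

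Gaussian regression gives

$$\mathbf x_2=\mathbf x_3+\sum_{j=1}^p\zeta_j\mathbf f_j,\qquad\mathbf f_j=E[(\hat\Sigma^{-1}\zeta)_j\,\mathbf x_2\mid\mathbf x_1],$$

and $\zeta$ is $N(0,\hat\Sigma)$ given $(\mathbf x_1,\mathbf x_3)$. The formula for $\mathbf f_j$ yields

$$\|\mathbf f_j\|\le c,\qquad\langle A_i,Q(\mathbf x_1,\mathbf f_j)\rangle=\frac{\rho}{\sqrt2}1_{\{i=j\}},\qquad Q(\mathbf x_1,\mathbf f_j)=O_*(\rho). \tag{6.6}$$

Since $\mathbf f_j$ is independent of $\mathbf x_2$, (6.5) gives $Q(\mathbf x_3,\mathbf f_j)=O_*(\rho^2)$.

*Step 2: an almost affine map.* For $z\in\mathbb R^p$, let $D(z)$ and $\Gamma(z)$ be the values of $\hat D$ and $\Gamma_N$ at $(\mathbf x_1+\mathbf x_3+\sum z_j\mathbf f_j)/\sqrt2$. Then

$$\partial_jD(z)=Q\Big(\mathbf x_1+\mathbf x_3+\sum_lz_l\mathbf f_l,\ \mathbf f_j\Big),\qquad\|\partial_j\Gamma(z)\|\le c .$$

Integrating from $\zeta$ to $0$ shows that $D(0)-D=O_*(\rho)$ and $\Gamma(0)=O_*(1)$. Let $\Lambda=\rho^{-1/8}$. By Markov's inequality, outside a negligible event determined by $(\mathbf x_1,\mathbf x_3)$, the following bounds hold for all $|z|\le\Lambda$:

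$$\|\partial_jD(z)-Q(\mathbf x_1,\mathbf f_j)\|\le c\Lambda\rho^2,\quad\|\partial_jD(z)\|\le c\Lambda\rho,\quad\|D(z)-D\|\le c\Lambda^2\rho,\quad\|\Gamma(z)\|\le c\Lambda .$$

We discard that event as well. Put $\psi_i(B)=\lambda_i(B)^{-1/2}\varphi_i(B)$ and

$$W_i(z)=\big\langle\rho^{-1}\Delta+h^{-1/2}\Gamma(z),\ \psi_i(D(z))\big\rangle .$$

The event $|\zeta|\ge\Lambda$ is negligible, and on its complement $U^{(2)}=h|W(\zeta)|^2$. Since $\Delta\perp\varphi_i$, (6.1) gives $\langle\Delta,\psi_i'(D)B\rangle=\langle A_i,B\rangle$. The derivative $\psi_i'$ is Lipschitz near $D$, so (6.6) and the preceding bounds yield

$$\sup_{|z|\le\Lambda}\big|\partial_jW_i(z)-2^{-1/2}1_{\{i=j\}}\big|\le c(\Lambda^3\rho+h^{-1/2})\to0. \tag{6.7}$$

*Step 3: the density near zero.* Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density. By (6.7), $W$ is injective on the ball $|z|<\Lambda$. Given $(\mathbf x_1,\mathbf x_3)$, the law of $W(\zeta)$ restricted to $|\zeta|<\Lambda$ has density

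$$f_N(y)=(2^{p/2}+o(1))\,\phi_{\hat\Sigma}(W^{-1}(y))$$

on the image of this ball, and zero elsewhere. These densities are bounded by a nonrandom constant.

By Theorem 2.2 and the delta method, $W(\zeta)\xrightarrow{d}N(0,\Sigma)$. By (6.7), $W(\zeta)=W(0)+\zeta/\sqrt2+o_P(1)$. Conditioning on $(\mathbf x_1,\mathbf x_3)$ in the characteristic function and using $\hat\Sigma\xrightarrow{P}\Sigma$, we obtain $W(0)\xrightarrow{d}N(0,\Sigma/2)$.

In particular, $W(0)$ is tight. By (6.7) and the contraction principle, with probability tending to one the image contains all $|y|\le1$, and $W^{-1}(y)=\sqrt2(y-W(0))+o_P(1)$ uniformly in these $y$. Therefore

$$\sup_{|y|^2\le x_\alpha/h}\big|f_N(y)-\phi_{\Sigma/2}(W(0))\big|\xrightarrow{P}0 .$$

Integrate over $|y|^2\le x_\alpha/h$, take expectations and restore the negligible events. By bounded convergence,

$$P(U^{(2)}\le x_\alpha)=v_p\Big(\frac{x_\alpha}h\Big)^{p/2}\Big\{\int\phi_{\Sigma/2}^2(y)\,dy+o(1)\Big\}.$$

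The integral equals $\phi_\Sigma(0)=(2\pi)^{-p/2}(\det\Sigma)^{-1/2}$, which completes the proof. $\square$
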